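# Worst-Case Power of the Group Benjamini–Hochberg Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group Benjamini–Hochberg (GBH) procedure multiplies each $p$-value by the null odds of its group and takes no account of the alternative distributions. We ask how much power this can cost. We work in an independent random-effects model with concave alternatives and known null proportions, where signals make up at most a fraction $(1-\alpha)/4$ of the hypotheses at level $\alpha\le1/2$ and no group is too rich in signals. When the groups share one alternative, GBH has at least half the power of the oracle Benjamini–Hochberg procedure, up to a uniform finite-sample remainder. The constant one half is sharp. When each hypothesis has its own alternative, we give an explicit guarantee relative to any procedure that knows these alternatives and controls the marginal false discovery rate at a suitably smaller level. In the limit of many hypotheses and sparse signals this guarantee is minimax, and whenever it is positive no other fixed weighting attains it.

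**Keywords:** Benjamini–Hochberg procedure; Group structure; Minimax; Oracle inequality; $p$-value weighting

## 1. INTRODUCTION

The false discovery rate (FDR) and the Benjamini–Hochberg (BH) procedure (Benjamini and Hochberg 1995) are the usual tools for testing many hypotheses at once. Often the hypotheses fall into groups, such as functional classes of genes, and some groups contain more signals than others. Hu, Zhao, and Zhou (2010) proposed to multiply each $p$-value by the odds that a hypothesis in its group is null. Their GBH procedure needs only one number per group. They showed that it asymptotically makes at least as many rejections as BH, under conditions that include a common alternative distribution $F$ for which $x\mapsto F(t/x)$ is convex. They also described the weights as quasi-optimal, on Bayesian grounds.

Several authors have studied the choice of weights. Genovese, Roeder, and Wasserman (2006) proved FDR control for weighted BH, and Wasserman and Roeder (2006) examined the robustness of weighted Bonferroni tests. Roquain and van de Wiel (2009) derived optimal weights from known alternatives. They proved a finite-sample oracle inequality whose remainder depends on how the mean rejection curve crosses the diagonal. Cai and Sun (2009) gave an optimal rule based on local false discovery rates. Zhao and Zhang (2014) and Durand (2019) improved on GBH asymptotically by learning the distribution of the $p$-values in each group. Nandi and Sarkar (2018) and Ignatiadis and Huber (2021) obtained finite-sample FDR control with estimated weights.

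To our knowledge, none of this work says what the GBH weights guarantee when the alternatives are unknown and the convexity condition fails. It is not obvious that they guarantee anything. The power of a step-up procedure can drop to zero when its level falls below a critical value (Chi 2007), and weighting lowers the thresholds in some groups. In this article we determine the guarantee in an independent random-effects model with concave alternatives, under Condition (2.3) on the level and the null proportions. There are three main results.

1. With a common alternative, oracle GBH has at least half the power of oracle BH at the same level, up to a remainder that depends only on the expected number of signals. One half cannot be improved.
2. Suppose a procedure that knows every individual alternative attains power $\gamma$ with marginal false discovery odds $\beta_0$. Then GBH at odds $\beta\ge\beta_0/\gamma$ has power at least $\gamma\{1+\sqrt{1-\beta_0/(\beta\gamma)}\}/2$, up to an explicit remainder.
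3. For $\gamma<1$, in the limit of many hypotheses and sparse signals, no procedure that sees only groups and $p$-values has a better guarantee at marginal odds $\beta$. Every other fixed weighting has a strictly worse one.

The third result gives an exact sense in which the GBH weights are optimal. Learning the alternatives can help in a particular model, but it does not improve this worst case.

Section 2 sets up the model and states the finite-sample results. Section 3 gives the minimax theorem and extends the factor one half to estimated null proportions under weak dependence. Section 4 contains examples, and Section 5 a summary. Proofs are collected in the Appendix.

## 2. POWER OF THE GBH PROCEDURE

### 2.1 Preliminaries

Let $(g_i,F_i,H_i,P_i)$, $i=1,\dots,N$, be independent and identically distributed (iid). The group label $g_i$ equals $g\in\{1,\dots,K\}$ with probability $\pi_g>0$. Given $g_i=g$:

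- the hypothesis is null ($H_i=0$) with probability $\pi_{g,0}\in(0,1)$, and is a signal ($H_i=1$) with probability $\pi_{g,1}=1-\pi_{g,0}$;
- independently of $H_i$, a concave distribution function $F_i$ on $[0,1]$ is drawn from an arbitrary law that may depend on $g$.

Given these, $P_i$ is uniform if $H_i=0$ and has distribution $F_i$ if $H_i=1$. An atom at zero is allowed, and $F_i(u)=1$ for $u\ge1$. We say the alternative is *common* if every $F_i$ equals one fixed $F$.

Write $\pi_1=\sum_g\pi_g\pi_{g,1}=1-\pi_0$, and let $n_1=N\pi_1$ be the expected number of signals. Put
$$\rho_g=\frac{\pi_{g,0}}{\pi_{g,1}},\qquad \varepsilon_g=\frac{\pi_g\pi_{g,1}}{\pi_1},\qquad \bar\rho=\sum_g\varepsilon_g\rho_g=\frac{\pi_0}{\pi_1}.$$
Thus $\varepsilon_g$ is the share of the signals that lie in group $g$. We write $E_1$ for expectation over $(g,F)=(g_i,F_i)$ given $H_i=1$.

For any procedure, $R$, $V$ and $S=R-V$ are the numbers of rejections, false rejections and true rejections. Its power is $\mathrm{Pow}=E[S]/n_1$, and its marginal FDR is $\mathrm{mFDR}=E[V]/E[R]$.

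Given scores $X_i\ge0$, let $M(s)=\#\{i:X_i\le s\}$ and $\Lambda(s)=E[M(s)]$. The *step-up rule* rejects the hypotheses with $X_i\le R$, where
$$R=\max\{j\in\{0,\dots,N\}:M(j)\ge j\}.\tag{2.1}$$

**Definition 1.** Let $b_g\ge0$ satisfy $\sum_g\varepsilon_gb_g\le1$. The weighted procedure $\mathbf b$ at level $\alpha$ is the step-up rule with scores
$$X_i=\frac{n_1\rho_{g_i}P_i}{\alpha\, b_{g_i}},\tag{2.2}$$
where $X_i=\infty$ if $b_{g_i}=0$. The oracle GBH procedure has $b_g=1$. The oracle BH procedure, which is BH at level $\alpha/\pi_0$, has $b_g=\rho_g/\bar\rho$.

All these procedures have FDR at most $\alpha$, by the standard bound for fixed weights. The oracle here knows the model probabilities, as in the Bayesian formulation of Hu, Zhao, and Zhou (2010).

Let $\beta=\alpha/(1-\alpha)$. Throughout we assume
$$0<\alpha\le\tfrac12,\qquad \pi_1\le\frac{1-\alpha}{4},\qquad \rho_g\ge2\beta\ \text{ for all } g.\tag{2.3}$$
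At $\alpha=0.1$ this asks for $\pi_0\ge0.775$ and $\pi_{g,0}\ge2/11$. Set $\ell=2n_1/(1-\alpha)$, so that $\ell\le N/2$. For $s\le\ell$ no $p$-value threshold of either procedure exceeds one, and
$$\Lambda_{\rm GBH}(s)=\alpha s+n_1E_1F\Big(\frac{\alpha s}{n_1\rho_g}\Big),\qquad \Lambda_{\rm BH}(s)=\alpha s+n_1E_1F\Big(\frac{\alpha s}{n_1\bar\rho}\Big).\tag{2.4}$$
In each case $\alpha s$ is the contribution of the nulls. Both mean curves are concave on $[0,\infty)$.

### 2.2 Comparison With the BH Procedure

Lemma 1 of Hu, Zhao, and Zhou (2010) applies Jensen's inequality to (2.4), which is why they assume that $F(t/x)$ is convex in $x$. Our starting point is that this convexity always holds after integration over $t$.

**Lemma 1.** *Under (2.3) and a common alternative, $\int_0^T\Lambda_{\rm GBH}\ge\int_0^T\Lambda_{\rm BH}$ for all $T\le\ell$.*

The next lemma turns an ordering of integrated mean curves into a comparison of step-up rules. It needs no condition on how the curves cross the diagonal, so it also covers the critical cases where $R$ does not concentrate. Define
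$$R_T=\max\{s\in[0,T]:M(s)\ge s\},$$
and note that $R_T\le R$.

**Lemma 2.** *Consider two samples of $N$ iid scores with concave mean curves $\Lambda$ and $\Lambda_0$. Let $R^0$ be the number of rejections for the second sample, and let $0<L\le N/2$. If $\int_0^T\Lambda\ge\int_0^T\Lambda_0$ for all $T\le L$, then the first sample satisfies*
$$E[R_L]\ge\tfrac12E[\min(R^0,L)]-c\sqrt L,$$
*where $c$ is an absolute constant.*

**Theorem 1.** *There is an absolute constant $c$ such that, in the model of Section 2.1 with Condition (2.3) and a common alternative,*
$$\mathrm{Pow}_{\rm GBH}\ \ge\ \tfrac12\,\mathrm{Pow}_{\rm BH}-\frac{c}{\sqrt{n_1}}.$$
*For each $\alpha\le1/2$, the factor $1/2$ cannot be replaced by a larger one, even when $K=2$.*

The remainder does not involve $K$ or $F$. In particular, there may be far more groups than signals.

### 2.3 Comparison With Procedures That Know the Alternatives

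We now let the $F_i$ vary. Call a procedure *informed* if it may use all of $(g_i,F_i,P_i)_{i\le N}$, the model, and external randomization. Such a procedure can spend its false discoveries only on hypotheses whose signals would be detectable. We measure its error by the mFDR. An FDR constraint alone would allow it to reject everything with small probability; see Nie and Wu (2023).

The tool here is a lower bound for a single step-up rule.

**Lemma 3.** *Consider $N$ iid scores with concave mean curve $\Lambda$, and let $0<m\le N/4$. If the average of $\Lambda$ over $[0,2m]$ is at least $m$, then $E[R_{2m}]\ge m-1$.*

For $0\le\lambda\le1$ define
$$\psi(\lambda)=\frac{1+\sqrt{1-\lambda}}{2}.$$

**Theorem 2.** *Assume the model of Section 2.1 and Condition (2.3). Let $C$ be an informed procedure with power $\gamma>0$ and $\mathrm{mFDR}\le\alpha_0\in(0,1)$. Put $\beta_0=\alpha_0/(1-\alpha_0)$ and $\lambda=\beta_0/(\beta\gamma)$. If $\lambda\le1$, then the oracle GBH procedure at level $\alpha$ satisfies*
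$$E[R_{\rm GBH}]\ge\psi(\lambda)\,E[R_C]-1,$$
$$E[S_{\rm GBH}]\ge\psi(\lambda)\,E[S_C]-4\sqrt{E[S_C]}-1.$$
*If the alternative is common and $C$ uses only the $p$-values, the same statement holds with $\lambda=\beta_0/\beta$.*

For example, suppose an informed procedure has power $0.8$ at mFDR $0.05$. Apart from the remainder, GBH then makes at least half as many true discoveries at level $0.062$, and at least 81% as many at level $0.1$.

**Remark 1.** With $K=1$, Theorem 2 limits what any weighting by effect size can gain over BH. The device of giving the less informed procedure a larger budget is borrowed from the analysis of online algorithms (Sleator and Tarjan 1985).

## 3. ASYMPTOTICS

### 3.1 Minimax Optimality of the GBH Weights

Fix $\alpha\le1/2$, $\alpha_0\in(0,1)$, $\gamma\in(0,1)$ and the shares $\varepsilon_1,\dots,\varepsilon_K$. With $\lambda=\beta_0/(\beta\gamma)$, let
$$\Psi=\begin{cases}\gamma\,\psi(\lambda),&\lambda\le1,\\ 0,&\lambda>1.\end{cases}$$
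Call a law of the $F_i$ *attainable* if some rule of the form "reject when $P_i\le t(g_i,F_i)$" has power $\gamma$ and mFDR at most $\alpha_0$. By Theorem 2, $\liminf_{N\to\infty}\mathrm{Pow}_{\rm GBH}\ge\Psi$ for every attainable law.

We compare GBH with all sequences of procedures that satisfy
$$E[V]\le\alpha E[R]+o(N).\tag{3.1}$$
Every procedure in Definition 1 satisfies (3.1); see Fact 5 in the Appendix.

**Theorem 3.**

*(a) For every $\delta>0$ there is $\rho^*$ with the following property. Whenever $\min_g\rho_g\ge\rho^*$, there is an attainable law under which every sequence of procedures based on $(g_i,P_i)_{i\le N}$ and satisfying (3.1) has $\limsup\mathrm{Pow}\le\Psi+\delta$. This holds even if the procedures know the law.*

*(b) Suppose $\lambda\le1$, and let $\mathbf b\ne(1,\dots,1)$ be as in Definition 1. There are $\delta>0$ and $\rho^*$ such that, whenever $\min_g\rho_g\ge\rho^*$, the weighted procedure $\mathbf b$ has $\limsup\mathrm{Pow}\le\Psi-\delta$ under some attainable law. If $\lambda=1$, its power under that law tends to zero.*

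Thus, for sparse signals, $1/\gamma$ is the smallest inflation of the false discovery odds that secures any power. At that inflation GBH secures $\gamma/2$, and every other fixed weighting secures nothing.

### 3.2 The Adaptive GBH Procedure

We now use the asymptotic setting of Hu, Zhao, and Zhou (2010, Conditions (3.1)–(3.4)). The number of groups is fixed, and the group fractions and null proportions converge to $\pi_g$ and $\pi_{g,0}$. In each group, the empirical distribution functions of the null and nonnull $p$-values converge pointwise, almost surely, to the uniform distribution and to a common $F$. No independence is assumed. The adaptive GBH and BH procedures replace the null proportions in (2.2) by consistent estimators.

**Theorem 4.** *In this setting, suppose (2.3) holds and $F$ is strictly concave on $[0,1]$. Then the adaptive procedures satisfy $S_{\rm GBH}\ge\frac12S_{\rm BH}-o_P(N)$.*

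## 4. EXAMPLES

The claims in this section concern the model of Section 2.1 as $N\to\infty$. They are verified in the Appendix.

**Example 1 (Half of the power is lost).** For small $\eta>0$, take two groups with
$$\varepsilon_1=\eta,\qquad \rho_1=2\beta,\qquad \rho_2=2\beta/\eta^2.$$
Let $F(u)=\min(1,u/a)$ with $a=(1-\eta^2)\beta/\bar\rho$. Then $\mathrm{Pow}_{\rm BH}\to1$, while
$$\limsup\mathrm{Pow}_{\rm GBH}\le\frac{1+\eta}{2-\eta^2}.$$
So a correctly identified rich group, holding an arbitrarily small share of the signals, can cost almost half of all discoveries.

**Example 2 (Theorem 1 needs a common alternative).** Take $\varepsilon_1=\varepsilon_2=1/2$, $\rho_1=2\beta$ and $\rho_2$ large. Let the alternative be uniform in group 1 and $\min(1,u/a)$ in group 2, with $a=3\beta/(4\rho_2)$. Then $\liminf\mathrm{Pow}_{\rm BH}\ge1/2$ and $\mathrm{Pow}_{\rm GBH}\to0$.

**Example 3 (Normal means).** Let $F(u)=\Phi(\theta-z_u)$, where $\theta>0$ and $z_u=\Phi^{-1}(1-u)$. For every grouping that satisfies (2.3),
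$$\liminf\mathrm{Pow}_{\rm GBH}\ge\min\{\limsup\mathrm{Pow}_{\rm BH},\ \Phi(\theta/2)\}.$$
With $\theta=3$, for instance, grouping can do no asymptotic harm until the power of BH exceeds $0.93$.

## 5. SUMMARY

We have determined how much power the GBH weights can lose in the random-effects model with concave alternatives and Condition (2.3). With a common alternative, the worst case is one half of the power of BH. With arbitrary concave alternatives, the guarantee against an informed procedure is given by $\psi$. In the sparse limit this guarantee is minimax and characterizes GBH among fixed weightings.

The finite-sample results use independence and known null proportions. For estimated proportions we have only the asymptotic Theorem 4. We do not know whether the remainder in Theorem 1 can be removed.

## APPENDIX: PROOFS

Below, $c$ denotes absolute constants, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. Put
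$$\sigma(s)=\sqrt{s(1-s/N)},\qquad f(s,x)=\Phi\Big(\frac{x-s}{\sigma(s)}\Big).$$
The function $\sigma$ is increasing on $[0,N/2]$.

### Auxiliary Facts

**Fact 1** (Alfers and Dinges 1984; Zubkov and Serov 2013). Let $B\sim\mathrm{Bin}(N,p)$ with $0<p<1$, and let $j$ be an integer with $1\le j<N$. Then
$$\Pr(B\ge j)\ge\Phi\Big(\mathrm{sgn}(p-j/N)\sqrt{2N\,I(j/N,p)}\Big),$$
where $I(a,p)=\int_a^p\frac{v-a}{v(1-v)}\,dv$ is the Bernoulli relative entropy. In particular, for any $p$, $\Pr(B\ge j)\ge1/2$ for every integer $j\le Np$; the boundary cases are trivial.

**Fact 2.** Let $B\sim\mathrm{Bin}(N,x/N)$, $0<s\le N/2$ and $r\in\{s,\lfloor s\rfloor\}$. Then $|\Pr(B\ge r)-f(s,x)|\le c/\sqrt s$.

*Proof.* We may assume $s\ge4$. Put $d=x-s$. If $|d|\ge s/2$, then $|x-r|\ge|d|/2$ and $\mathrm{Var}(B)\le3|d|$. By Chebyshev's inequality, both terms are within $c/s$ of the indicator of $d>0$.

If $|d|<s/2$, then $\sigma^2(x)$ and $\sigma^2(s)$ lie in $[s/8,3s/2]$ and differ by at most $|d|$. The Berry–Esseen theorem gives $|\Pr(B\ge r)-\Phi(d/\sigma(x))|\le c/\sqrt s$. Replacing $\sigma(x)$ by $\sigma(s)$ changes the normal term by at most $c\,d^2s^{-3/2}e^{-d^2/(3s)}\le c/\sqrt s$. ∎

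**Fact 3.** Let $D$ be continuous and concave on $[0,T]$, with $\int_0^TD\ge0$. Then $\int_0^T\Phi(D(s)/\tau)\,ds\ge T/2$ for every $\tau>0$.

*Proof.* Let $d=\max D\ge0$, and let $h(x)$ be the length of $\{s:D(s)\ge x\}$. The region under the graph of $D$ is convex, so $h$ is concave on $(-\infty,d]$.

Put $k(x)=h(x)+h(-x)-T$. On $[-d,d]$ this function is even and concave, so it is nonincreasing on $[0,d]$. For $x>d$ it is nonpositive. Hence there is $x_0\ge0$ with $k\ge0$ on $[0,x_0)$ and $k\le0$ on $(x_0,\infty)$.

For every smooth odd function $\chi$, Fubini's theorem gives $\int_0^T\chi(D)=\int_0^\infty\chi'k$. Take $\chi(x)=\Phi(x/\tau)-1/2$, whose derivative is positive and decreasing on $[0,\infty)$. Then
$$\int_0^T\chi(D)\ge\chi'(x_0)\int_0^\infty k=\chi'(x_0)\int_0^TD\ge0.\qquad∎$$

**Fact 4.** For GBH or BH, let $V(s)$ count the nulls with $X_i\le s$, and let $W_T=\sup_{s\le T}|V(s)-\alpha s|$. Under (2.3), for $T\le\ell$,
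$$E[W_T]\le2\sqrt T,\qquad S\ge(1-\alpha)R_T-W_T.$$

*Proof.* The process $\{V(s)-\alpha s\}/(1-\alpha s/N)$, $s\le T$, is the usual empirical-process martingale. Its final variance is $\alpha T/(1-\alpha T/N)\le T$, so Doob's $L^2$ inequality gives the first claim. For the second, $R_T\le R$ implies $S\ge M(R_T)-V(R_T)\ge R_T-\alpha R_T-W_T$. ∎

**Fact 5.** Fix the model and a weighted procedure $\mathbf b$, and let $N\to\infty$. Then (3.1) holds. Let $\bar F_g=E[F_i\mid g_i=g]$, and suppose $\bar F_g(u)\le\eta_g+\kappa_g\rho_gu$ for all $u\ge0$. Put $\eta=\sum_g\varepsilon_g\eta_g$ and $\kappa=\sum_g\varepsilon_gb_g\kappa_g$. If $\beta\kappa<1$, then
$$\limsup\mathrm{Pow}\le\frac{\eta}{1-\beta\kappa}.$$

*Proof.* The expected numbers of nulls and of signals with $X_i\le s$ are at most $\alpha s$ and $n_1\eta+\kappa\alpha s$. By the Glivenko–Cantelli theorem, applied at $s=R$,
$$V\le\alpha R+o_P(N),\qquad S\le n_1\eta+\kappa\alpha R+o_P(N).$$
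The first inequality and $R=V+S$ give $\alpha R\le\beta S+o_P(N)$. Substitute this into the second. Both claims follow by bounded convergence. ∎

### Proof of Lemma 1

If $P$ has distribution $F$, then $\int_0^yF(x/\rho)\,dx=E(y-\rho P)_+$, which is convex in $\rho$. Since $\sum_g\varepsilon_g\rho_g=\bar\rho$, the result follows from (2.4) and Jensen's inequality, with $y=\alpha T/n_1$. ∎

### Proof of Lemma 2

Put $\Gamma(s)=\min\{\Lambda_0(s),s\}$. We first bound both expectations by integrals of $f$, and then compare the integrals.

*Step 1.* The length of $\{s\le L:M(s)\ge s\}$ is at most $R_L$. By Fact 2,
$$E[R_L]\ge\int_0^Lf(s,\Lambda(s))\,ds-c\sqrt L.\tag{A.1}$$

*Step 2.* Let $M_0$ be the counting function of the second sample. The event $R^0=k$ says that exactly $k$ scores are at most $k$, and places further restrictions only on the other scores. Given this event, those $k$ scores are therefore iid from the law conditioned on $[0,k]$.

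For $0<s\le k$, it follows that $M_0(s)$ is conditionally binomial with mean $k\Lambda_0(s)/\Lambda_0(k)$. By concavity this mean is at least $s$. Fact 1 gives
$$\Pr(R^0\ge s)\le2\Pr\{M_0(s)\ge\lfloor s\rfloor\}.\tag{A.2}$$
Since $\min\{1,2f(s,\Lambda_0(s))\}=2f(s,\Gamma(s))$, Fact 2 yields
$$\tfrac12E[\min(R^0,L)]\le\int_0^Lf(s,\Gamma(s))\,ds+c\sqrt L.\tag{A.3}$$

*Step 3.* Let $D(s)=\Lambda(s)-s$, which is concave with $D(0)\ge0$. Let $T$ be the largest point of $[0,L]$ with $\int_0^TD\ge0$. Define $\tilde\Lambda(s)=s$ on $[0,T]$ and $\tilde\Lambda=\Lambda$ on $(T,L]$.

If $T>0$, there is $s^*\in(0,T]$ such that $D\ge0$ on $[0,s^*]$ and $D<0$ on $(s^*,T]$. As $\sigma$ is increasing, $D(s)/\sigma(s)\ge D(s)/\sigma(s^*)$ throughout $(0,T]$. Fact 3 shows that $\int_0^Tf(s,\Lambda(s))\,ds\ge T/2$. Since $f(s,s)=1/2$,
$$\int_0^Lf(s,\Lambda(s))\,ds\ge\int_0^Lf(s,\tilde\Lambda(s))\,ds.\tag{A.4}$$
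This is trivial if $T=0$.

*Step 4.* We have $\tilde\Lambda(s)\le s$ on $[0,L]$. Indeed, $D(s)\ge0$ for some $s>T$ would force $D\ge0$ on $[0,s]$, contrary to the choice of $T$.

We also have $\int_0^t\tilde\Lambda\ge\int_0^t\Gamma$ for all $t\le L$. For $t\le T$ this holds because $\Gamma(s)\le s$. If $t>T$, then $T<L$, so $\int_0^TD=0$ and
$$\int_0^t\tilde\Lambda=\int_0^t\Lambda\ge\int_0^t\Lambda_0\ge\int_0^t\Gamma.$$

We finish with the classical majorization argument (Hardy, Littlewood, and Pólya 1934). The function $f(s,\cdot)$ is convex on $(-\infty,s]$, so
$$f(s,\tilde\Lambda(s))-f(s,\Gamma(s))\ge\omega(s)\{\tilde\Lambda(s)-\Gamma(s)\},\qquad \omega(s)=\frac1{\sigma(s)}\varphi\Big(\frac{s-\Gamma(s)}{\sigma(s)}\Big).$$
Both $1-\Gamma(s)/s$ and $s/\sigma(s)$ are nonnegative and nondecreasing. Hence $\omega$ is nonincreasing, and so is a nonnegative mixture of indicators of intervals $(0,t)$. The product $\omega|\tilde\Lambda-\Gamma|$ is at most $s/\sigma(s)$, so Fubini's theorem applies and gives $\int_0^L\omega(\tilde\Lambda-\Gamma)\ge0$. Together with (A.1), (A.3) and (A.4), this proves the lemma. ∎

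### Proof of Theorem 1

We may assume $n_1\ge1$. Lemmas 1 and 2, with $L=\ell$, and Fact 4 give
$$E[S_{\rm GBH}]\ge\tfrac12(1-\alpha)E[\min(R_{\rm BH},\ell)]-c\sqrt\ell.$$
For the BH procedure,
$$S\le R-V(\min(R,\ell))\le(1-\alpha)\min(R,\ell)+(R-\ell)_++W_\ell.$$
For integers $j>\ell$ we have $\Lambda_{\rm BH}(j)\le\alpha j+n_1\le3j/4$. By (A.2) and the Chernoff bound,
$$E(R_{\rm BH}-\ell)_+\le2\sum_{j\ge1}\big(\tfrac34e^{1/4}\big)^j\le c.$$
Since $\ell\le4n_1$, we obtain $E[S_{\rm GBH}]\ge\frac12E[S_{\rm BH}]-c\sqrt{n_1}$. Sharpness follows from Example 1, on letting $\eta\to0$. ∎

### Proof of Lemma 3

Let $D(s)=\Lambda(s)-s$, so that $\int_0^{2m}D\ge0$. We have
$$E[R_{2m}]\ge\sum_{1\le j\le2m}\Pr\{M(j)\ge j\}.$$
If $D(2m)\ge0$, then $D\ge0$ on $[0,2m]$. Each term is then at least $1/2$ by Fact 1, which suffices.

Otherwise there is $s^*\in(0,2m)$ with $\Lambda(s^*)=s^*$, $D\ge0$ on $[0,s^*]$, and $D<0$ on $(s^*,2m]$. The function $v(1-v)$ increases on $[0,1/2]$, which gives two cases.

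- If $j\le s^*$, then $j\le\Lambda(j)\le s^*$, so $2N\,I(j/N,\Lambda(j)/N)\ge D(j)^2/\sigma^2(s^*)$.
- If $j>s^*$, then $s^*\le\Lambda(j)<j\le N/2$, so the reverse inequality holds.

In both cases Fact 1 gives $\Pr\{M(j)\ge j\}\ge q(j)$, where $q(s)=\Phi(D(s)/\sigma(s^*))$.

Each set $\{s\in[0,2m]:q(s)>r\}$ is an interval. The number of positive integers in it is at least its length minus one. Integrating over $r\in(0,1)$ and using Fact 3,
$$\sum_{1\le j\le2m}q(j)\ge\int_0^{2m}q-1\ge m-1.\qquad∎$$

### Proof of Theorem 2

Let $t_i(g,F)$ and $p_i(g,F)$ be the probabilities that $C$ rejects hypothesis $i$, given $(g_i,F_i)=(g,F)$ and given $H_i=0$ or $H_i=1$, respectively. The other observations are independent of $(g_i,F_i,H_i,P_i)$. Averaging over them yields a randomized test of the uniform distribution against $F$. Since $F$ is concave, the Neyman–Pearson lemma gives $p_i\le F(t_i)$.

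Let $t$ and $p$ be the averages over $i$, and put $y=\rho_gt$. Then $p\le F(t)$ by concavity, and
$$E_1[p]=\gamma,\qquad E_1[y]=E[V_C]/n_1\le\beta_0\gamma.\tag{A.5}$$
In general, $E_1[py]\le E_1[y]\le\beta_0\gamma$. If the alternative is common and $C$ uses only the $p$-values, then $p$ is constant and $E_1[py]\le\beta_0\gamma^2$. With the respective definitions of $\lambda$, both cases give $E_1[py]\le\lambda\beta\gamma^2$.

Concavity gives $F(x/\rho_g)\ge p\min(1,x/y)$, where the minimum is read as one if $y=0$. Also $\int_0^\infty\{1-\min(1,x/y)\}\,dx=y/2$. Write $\psi=\psi(\lambda)$ and $w=\beta\gamma\psi$. Using $4\psi(1-\psi)=\lambda$,
$$\frac1{2w}\int_0^{2w}E_1F(x/\rho_g)\,dx\ \ge\ \gamma-\frac{E_1[py]}{4w}\ \ge\ \gamma\Big(1-\frac{\lambda}{4\psi}\Big)=\gamma\psi.$$

Let $m=n_1w/\alpha=n_1\gamma\psi/(1-\alpha)$, so that $2m\le\ell\le N/2$. By (2.4), the average of $\Lambda_{\rm GBH}$ over $[0,2m]$ is at least $\alpha m+n_1\gamma\psi=m$. Lemma 3 gives $E[R_{2m}]\ge m-1$.

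The condition $\lambda\le1$ implies $\alpha_0\le\alpha$, so $E[R_C]\le n_1\gamma/(1-\alpha)$. This proves the first inequality. By Fact 4,
$$E[S_{\rm GBH}]\ge(1-\alpha)(m-1)-2\sqrt{2m}.$$
Since $(1-\alpha)m=\psi E[S_C]$ and $2m\le4E[S_C]$, the second inequality follows. ∎

### Proof of Theorem 3

Choose $v\ge\beta_0/2$ and $\rho^*\ge2v$. Put $\zeta=\beta_0\gamma/(2v)$ and $\eta=\gamma-\zeta\ge0$. Take numbers $\zeta_g\in[0,1-\eta]$ with $\sum_g\varepsilon_g\zeta_g=\zeta$. In group $g$, let $F_i$ be

- the point mass at zero, with probability $\eta$;
- the uniform distribution on $[0,2v/\rho_g]$, with probability $\zeta_g$;
- the uniform distribution on $[0,1]$ otherwise.

The thresholds $0$, $2v/\rho_g$ and $0$ for these three types give power $\gamma$ and $E[V]/n_1=2v\zeta=\beta_0\gamma$. The law is therefore attainable. Moreover,
$$\bar F_g(u)\le\eta+\Big(\frac{\zeta_g}{2v}+\frac1{\rho^*}\Big)\rho_gu.\tag{A.6}$$
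When $\lambda\le1$ we take $v=\beta\gamma\psi$, with $\psi=\psi(\lambda)$. Then $v\ge\beta_0/2$, and
$$\zeta=2\gamma(1-\psi),\qquad \eta=\gamma(2\psi-1),\qquad \frac{\beta\zeta}{2v}=\frac{1-\psi}{\psi}.\tag{A.7}$$

*(a)* Take $\zeta_g=\zeta$ and put $\kappa=\zeta/(2v)+1/\rho^*$. For a procedure that does not see the $F_i$, the argument leading to (A.5) applies with the concave function $\bar F_g$ in place of $F$. By (A.6) and (3.1),
$$\mathrm{Pow}\le\eta+\kappa E[V]/n_1\le\eta+\beta\kappa\,\mathrm{Pow}+o(1).$$
Thus $\limsup\mathrm{Pow}\le\eta/(1-\beta\kappa)$ whenever $\beta\kappa<1$.

If $\lambda<1$, then (A.7) shows that this bound tends to $\gamma\psi$ as $\rho^*\to\infty$. If $\lambda=1$, apply the previous case at a slightly larger level, which (3.1) permits, and use the continuity of $\psi$. This argument does not require the level to be at most $1/2$. If $\lambda>1$, take $v=\beta_0/2$. Then $\eta=0$ and $\beta\kappa=1/\lambda+\beta/\rho^*<1$ for large $\rho^*$.

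*(b)* Let $\bar b=\sum_g\varepsilon_gb_g$ and $\zeta_g=\zeta-\tau(b_g-\bar b)$. Since $0<\zeta<1-\eta$, this choice is allowed for small $\tau>0$. Either $\bar b<1$ or $\mathbf b$ is not constant, so
$$\zeta':=\sum_g\varepsilon_gb_g\zeta_g=\zeta\bar b-\tau\sum_g\varepsilon_g(b_g-\bar b)^2<\zeta.$$
By Fact 5 and (A.6), for large $\rho^*$,
$$\limsup\mathrm{Pow}\le\frac{\eta}{1-\beta\zeta'/(2v)-\beta/\rho^*}.$$
If $\lambda=1$, then $\eta=0$ and the bound is zero. If $\lambda<1$, then (A.7) shows that its limit as $\rho^*\to\infty$ is strictly less than $\gamma\psi$. ∎

### Proof of Theorem 4

Let $G(x)=\Lambda_{\rm GBH}(Nx)/N$ and $G_0(x)=\Lambda_{\rm BH}(Nx)/N$, computed from the limiting parameters. These functions do not depend on $N$. Pointwise convergence of monotone functions to a continuous limit is uniform on compact intervals. Together with consistency of the estimators, this shows that $M(Nx)/N$ converges in probability to $G$ or $G_0$, uniformly on $[0,1]$. The null counts converge in the same way.

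Let $x_0=\max\{x:G_0(x)\ge x\}$. Then $x_0\le\pi_1/(1-\alpha)$ and $R_{\rm BH}/N\le x_0+o_P(1)$. There is nothing to prove if $x_0=0$. Otherwise $G_0(x)\ge x$ on $[0,x_0]$, and concavity and Lemma 1 give
$$G(x_0/2)\ge\frac1{x_0}\int_0^{x_0}G\ge\frac1{x_0}\int_0^{x_0}G_0\ge\frac{x_0}2.$$
By strict concavity, $G(x)>x$ on $(0,x_0/2)$. Hence $R_{\rm GBH}/N\ge x_0/2-o_P(1)$.

For both procedures $R\le\ell/2+o_P(N)$, so $V=\alpha R+o_P(N)$ and $S=(1-\alpha)R+o_P(N)$. The result follows. ∎

### Verification of the Examples

*Example 1.* Condition (2.3) holds for small $\eta$. The $p$-value threshold $a$ corresponds to the BH score $s=(1-\eta^2)n_1/(1-\alpha)$, where $\Lambda_{\rm BH}(s)=\alpha s+n_1>s$. By the law of large numbers, BH rejects every signal with probability tending to one.

For GBH, use Fact 5 with $(\eta_1,\kappa_1)=(1,0)$ and $(\eta_2,\kappa_2)=(0,1/(\rho_2a))$. Then $\beta\kappa=(1-\eta+\eta^3)/(1+\eta)$, which gives the stated bound.

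*Example 2.* For large $\rho_2$, Condition (2.3) holds and $\bar\rho a<\beta/2$. At $s=n_1\bar\rho a/\alpha$ we then have $\Lambda_{\rm BH}(s)\ge\alpha s+n_1/2>s$. So BH rejects all signals of group 2 with probability tending to one. For GBH, Fact 5 applies with $\eta=0$ and $\beta\kappa=1/4+2/3<1$.

*Example 3.* Fix $0<u\le1-\Phi(\theta/2)$, so that $z_u\ge\theta/2$. Let $h(r)=F(u/r)$, with $h(0)=1$. This function equals one on $[0,u]$. For $r>u$ its derivative is $-v^2F'(v)/u$, where $v=u/r$.

The derivative of $\log\{v^2F'(v)\}$ has the sign of $2\varphi(z_v)/v-\theta$, and $\varphi(z_v)/v$ decreases in $v$. Thus $h$ is concave on some interval $[0,r_0]$ and convex on $[r_0,\infty)$. Since $\varphi(z_u)/u>z_u\ge\theta/2$, we have $r_0<1$.

The tangent to $h$ at $r=1$ lies below $h$ on $[r_0,\infty)$. Its value at zero is $F(u)+uF'(u)$. This is at most one, because Mills' ratio is decreasing and $z_u\ge\theta-z_u$. By concavity, the tangent also lies below $h$ on $[0,r_0]$. Averaging over $r=\rho_g/\bar\rho$ gives
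$$\sum_g\varepsilon_gF(u\bar\rho/\rho_g)\ge F(u).$$

Let $u_1$ be the largest solution of $\bar\rho u=\beta F(u)$. It is positive because $F'(0+)=\infty$, and the Glivenko–Cantelli theorem gives $\limsup\mathrm{Pow}_{\rm BH}\le F(u_1)$. Take $0<u<\min\{u_1,1-\Phi(\theta/2)\}$ and $s=n_1\bar\rho u/\alpha$. Then $\Lambda_{\rm GBH}(s)\ge\Lambda_{\rm BH}(s)>s$, so $R_{\rm GBH}\ge s$ with probability tending to one. Hence $\liminf\mathrm{Pow}_{\rm GBH}\ge F(u)$. Let $u$ increase to its upper limit, and note that $F(1-\Phi(\theta/2))=\Phi(\theta/2)$. ∎
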